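# Replaying a Past Episode: A Short Proof of the Greedy Switching Guarantee in MORL

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that owns several pre-trained policies can serve a non-linear utility by alternating between them. Chouaki, Beynier, Maudet and Viappiani proposed a greedy rule for doing so under the Scalarised Expected Return (SER) criterion. Their main theorem states that, for quasi-convex or quasi-concave utilities, the rule is never worse than the best fixed policy of the portfolio. We prove this theorem by one short induction, which shows that replaying one of the past episodes is always good enough. The proof uses only the definitions. It allows arbitrary tie-breaking and needs no monotonicity, continuity or completeness of the portfolio. We then show that, for monotone utilities and complete portfolios, the guarantee gives global optimality in the quasi-convex case but not in the quasi-concave case. Finally, we derive the companion guarantee for the Expected Scalarised Return (ESR) from the classical policy-switching argument.

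## 1 Introduction

Many control problems are judged on several criteria at once. Multi-objective reinforcement learning (MORL) models them with vector rewards and leaves the trade-off to a utility function [Roijers *et al.*, 2013; Hayes *et al.*, 2022]. When that function becomes known only after training, it is natural to combine the policies already available.

Chouaki *et al.* [n.d.] do this greedily. Before each episode, their rule picks the policy that gives the updated average of expected returns the highest utility. Their Theorem 10 asserts that this choice never falls behind any single policy of the portfolio, provided the utility is quasi-convex or quasi-concave.

To prove such a statement, there is no need to know what the rule chooses. It is enough to find one good option that it could have chosen, and we look for that option among the episodes already played. This note contains:

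- A proof of the SER guarantee by a single induction with no auxiliary lemma, under weaker hypotheses than the original statement (Theorem 3, proved in Appendix A.1).
- An account of when the guarantee implies global optimality (Corollary 4 and Proposition 5).
- A short derivation of the ESR guarantee by a known method (Theorem 6).

The first item does not depend on the other two.

## 2 Background and Related Work

We first fix notation, then discuss the work closest to ours.

### 2.1 Multi-Objective Decision Processes and Portfolios

A multi-objective Markov decision process (MO-MDP) is an MDP with rewards $\mathbf r_t\in\mathbb R^m$ and discount factor $\gamma$. A policy $\pi$, started from the initial state distribution, produces a random return $\mathbf G^\pi=\sum_t\gamma^t\mathbf r_t$.

A *portfolio* is a finite set $\Pi=\{\pi_1,\dots,\pi_K\}$ of deterministic stationary policies. We write $\mathbf v_i=\mathbb E[\mathbf G^{\pi_i}]$ and $V=\{\mathbf v_1,\dots,\mathbf v_K\}$. The law of the return of $\pi_i$ from state $s$ is $Z^{\pi_i}(s)$. The portfolio is *complete* if, for every non-negative weight vector $\mathbf w$, one of its members maximises $\mathbf w^\top\mathbb E[\mathbf G^\pi]$ over all policies $\pi$.

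### 2.2 Utility Functions and Optimisation Criteria

Given a utility $u:\mathbb R^m\to\mathbb R$, the SER of $\pi$ is $u(\mathbb E[\mathbf G^\pi])$ and its ESR is $\mathbb E[u(\mathbf G^\pi)]$. We call $u$ *monotone* if it is non-decreasing in each coordinate.

**Definition** (Quasi-concavity and quasi-convexity)**.** *On a convex set $C$, the function $u$ is* quasi-concave *if $u(\mathbf z)\ge\min(u(\mathbf x),u(\mathbf y))$ whenever $\mathbf z$ lies on a segment $[\mathbf x,\mathbf y]\subseteq C$. It is* quasi-convex *if $u(\mathbf z)\le\max(u(\mathbf x),u(\mathbf y))$ for all such points.*

Quasi-convexity says exactly that each set $\{\mathbf x\in C:u(\mathbf x)\le c\}$ is convex. Its defining inequality therefore also applies to the mean of any finite list of points of $C$.

### 2.3 Related Work

**Mixtures of policies.** Vamplew *et al.* [2009] obtain convex combinations of expected returns by drawing a base policy at random for each episode. The two rules studied here and their guarantees are due to Chouaki *et al.* [n.d.]. Their proofs are deferred to an appendix that was absent from the version available to us, and we know of no other proof of their Theorem 10. We therefore cannot offer a line-by-line comparison. In particular, the quasi-concave step below is the natural one and may coincide with theirs. The simplification we put forward is the replay argument, which settles the quasi-convex case within the same induction, ties included, by one identity.

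**Greedy approximation in a convex hull.** Bounding the best greedy step by an average of the available steps is a standard device, used by Jones [1992] and Barron [1993] and developed in Banach spaces by Donahue *et al.* [1997]. Our quasi-convex step is an instance of it, with the average taken over the rule's own history. Valls and Leith [2014] analyse the same greedy update with a constant step size, for convex objectives of bounded curvature. They also show how kinks in a level set can block progress, which is the mechanism behind Proposition 5.

**Policy switching.** Chang *et al.* [2004] show that following, in each state, the base policy of highest value is at least as good as following any one base policy. Section 5 applies their argument with the accumulated return added to the state, as is usual for ESR [Roijers *et al.*, 2018].

## 3 Switching Policies

The first rule changes policy between episodes, and the second within an episode. In both, ties may be broken in any way.

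### 3.1 Inter-Episode Switching

**Definition 1** (SER greedy rule; Definition 9 of Chouaki *et al.*)**.** *Set $\bar{\mathbf G}_0=\mathbf 0$. For $n\ge0$, episode $n+1$ is played with the policy of index*

$$\sigma^{(n+1)}\in\operatorname*{arg\,max}_{1\le i\le K}\;u\!\left(\frac{n\bar{\mathbf G}_n+\mathbf v_i}{n+1}\right),\qquad\text{where }\ \bar{\mathbf G}_n=\frac1n\sum_{k=1}^n\mathbf v_{\sigma^{(k)}}\ \text{ for } n\ge1 .$$

As in the original definition, $\bar{\mathbf G}_n$ averages expected returns. Thus $u(\bar{\mathbf G}_n)$ is the SER of the first $n$ episodes.

### 3.2 Intra-Episode Switching

For this rule, episodes have finite length: by step $T$ the process has reached an absorbing state with zero reward. The time step may be included in the state if necessary. Let $\mathbf R_t=\sum_{k<t}\gamma^k\mathbf r_k$ be the return collected before step $t$. All utilities of returns are assumed integrable.

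**Definition 2** (ESR rule; Definition 15 of Chouaki *et al.*)**.** *At step $t$, take the action of a policy $\pi_i$ that maximises*

$$q_t(i)=\mathbb E_{\mathbf G\sim Z^{\pi_i}(s_t)}\big[u(\mathbf R_t+\gamma^t\mathbf G)\big].$$

The original definition writes out the first transition of $\pi_i$. By the Markov property, this gives the same score.

## 4 Inter-Episode Switching under SER

We state the main theorem, explain its proof, and then examine in what sense it makes the rule optimal.

### 4.1 The Greedy Rule Matches Every Fixed Policy

**Theorem 3** (Greedy switching guarantee)**.** *Let $\Pi$ be any finite portfolio, and let $u$ be quasi-convex or quasi-concave on $\operatorname{conv}(V)$. Every run of the SER greedy rule satisfies*

$$u(\bar{\mathbf G}_n)\ \ge\ u(\mathbf v_j)\qquad\text{for all } n\ge1\text{ and all }\pi_j\in\Pi .$$

This is Theorem 10 of Chouaki *et al.*, without the assumptions that $u$ is monotone, that $u$ is Lipschitz and that $\Pi$ is complete.

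The idea is to consider the $n$ averages obtainable by replaying one of the first $n$ episodes. Replaying the first episode moves the current average towards a best member of $V$, which is safe for a quasi-concave utility. The mean of all $n$ replays is the current average itself, so for a quasi-convex utility they cannot all be worse than it.

Appendix A.1 gives the full proof.

**Remark** (Ties)**.** In the quasi-convex case, one might try to argue that $u$ is maximised at a vertex and that the rule stays there. That argument needs a tie-breaking convention. Take $\mathbf v_1=(6,0)$, $\mathbf v_2=(0,6)$ and $u(\mathbf x)=\min\{6,\max(x_1,2x_2)\}$, which is monotone, Lipschitz and quasi-convex. The rule may play $\pi_1$ and then $\pi_2$, reaching $(3,3)$ with utility $6$. Returning to $\pi_1$ would now give only $u(4,2)=4$. Averaging over the replays covers such runs with no extra work.

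### 4.2 Comparison with the Global Optimum

Theorem 3 compares the rule with the members of the portfolio. For one of the two classes of utilities, this extends to all policies.

**Corollary 4** (Global optimality for quasi-convex utilities)**.** *Let $\Pi$ be complete, and let $u$ be monotone on $\mathbb R^m$ and quasi-convex on $\operatorname{conv}(V)$. Then $u(\bar{\mathbf G}_n)=\max_\pi u(\mathbb E[\mathbf G^\pi])$ for every $n\ge1$.*

Here the best portfolio member is already globally optimal, and the rule keeps its value. The proof is in Appendix A.2.

**Proposition 5** (No global optimality for quasi-concave utilities)**.** *Let $u(\mathbf x)=\min(x_1,x_2,x_3)$. For every $c>1$, there are an MO-MDP and a complete portfolio such that $u(\bar{\mathbf G}_n)=1$ for all $n\ge1$, while a mixture of portfolio members has SER equal to $c$.*

This utility is monotone, Lipschitz and concave. The word "optimal" in the summary of Chouaki *et al.* should therefore be understood as in their formal statement, that is, relative to the fixed members of the portfolio. The construction is in Appendix A.3.

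## 5 Intra-Episode Switching under ESR

The ESR guarantee also follows from exhibiting one safe option, namely keeping the current policy.

**Theorem 6** (ESR switching guarantee)**.** *Let $\Pi$ be any finite portfolio. Along a run of the ESR rule, let $h_t$ be the history up to state $s_t$, and let $W_t=\max_iq_t(i)$. Then $\mathbb E[W_{t+1}\mid h_t]\ge W_t$ for $0\le t<T$. Moreover, for every $\pi_j\in\Pi$,*

$$\mathbb E[u(\mathbf R_T)\mid s_0]\ \ge\ \mathbb E_{\mathbf G\sim Z^{\pi_j}(s_0)}[u(\mathbf G)] .$$

These two assertions are Theorem 16 and Corollary 17 of Chouaki *et al.* in our notation. We claim no novelty for the method, which is that of Chang *et al.* [2004]. The details are in Appendix A.4.

## 6 Conclusion and Future Work

The SER greedy rule keeps up with the best fixed policy because some past episode can always be replayed safely. Under quasi-concavity the first episode serves, and under quasi-convexity an averaging identity supplies one. Proposition 5 shows that the rule can still miss a much better mixture. It would be useful to characterise the quasi-concave utilities for which it approaches the best mixture on every portfolio.

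## A Proofs

### A.1 Proof of Theorem 3

Let $M=\max_ju(\mathbf v_j)$. The first greedy choice gives $u(\bar{\mathbf G}_1)=M$. Suppose that $u(\bar{\mathbf G}_n)\ge M$. Replaying episode $k\in\{1,\dots,n\}$ would lead to the average

$$\mathbf y_k=\frac{n\bar{\mathbf G}_n+\mathbf v_{\sigma^{(k)}}}{n+1}\in\operatorname{conv}(V),$$

so the greedy choice satisfies $u(\bar{\mathbf G}_{n+1})\ge\max_ku(\mathbf y_k)$.

- If $u$ is quasi-concave, then $u(\mathbf y_1)\ge M$, because $\mathbf y_1$ lies on the segment $[\bar{\mathbf G}_n,\bar{\mathbf G}_1]$.
- If $u$ is quasi-convex, then $\max_ku(\mathbf y_k)\ge u(\bar{\mathbf G}_n)\ge M$, because $\frac1n\sum_{k=1}^n\mathbf y_k=\frac{n\bar{\mathbf G}_n+\bar{\mathbf G}_n}{n+1}=\bar{\mathbf G}_n$.

Either way $u(\bar{\mathbf G}_{n+1})\ge M$, which completes the induction. ∎

### A.2 Proof of Corollary 4

Let $\mathbf z=\mathbb E[\mathbf G^\pi]$ for an arbitrary policy $\pi$. The set $D=\operatorname{conv}(V)-\mathbb R^m_{\ge0}$ is convex. It is also closed, being the sum of a compact set and a closed set.

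If $\mathbf z\notin D$, strict separation of a point from a closed convex set gives a vector $\mathbf w$ with $\mathbf w^\top\mathbf z>\sup_{\mathbf x\in D}\mathbf w^\top\mathbf x$. The supremum is finite, so $\mathbf w\ge\mathbf 0$. Then $\mathbf w^\top\mathbf z>\max_i\mathbf w^\top\mathbf v_i$ contradicts completeness.

Hence $\mathbf z\le\mathbf x$ coordinatewise for some $\mathbf x\in\operatorname{conv}(V)$. Monotonicity and quasi-convexity give $u(\mathbf z)\le u(\mathbf x)\le M$, where $M=\max_j u(\mathbf v_j)$. A portfolio member attains $M$, so $M$ is the global optimum. Finally, $u(\bar{\mathbf G}_n)\le M$ by quasi-convexity, and $u(\bar{\mathbf G}_n)\ge M$ by Theorem 3. ∎

### A.3 Proof of Proposition 5

Take a one-step MO-MDP with a single initial state and three actions, whose rewards are

$$\mathbf v_1=(1,1,2c),\qquad\mathbf v_2=(2c,0,c),\qquad\mathbf v_3=(0,2c,c).$$

The three deterministic policies form a complete portfolio. None is redundant, since each is the unique maximiser of one coordinate.

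Their utilities are $1$, $0$ and $0$, so $\bar{\mathbf G}_1=\mathbf v_1$. If $\bar{\mathbf G}_n=\mathbf v_1$, playing $\pi_1$ next gives utility $1$. Playing $\pi_2$ or $\pi_3$ instead lowers one coordinate to $n/(n+1)<1$. The rule therefore plays $\pi_1$ for ever. The equal mixture of $\pi_2$ and $\pi_3$ has expected return $(c,c,c)$ and utility $c$. ∎

### A.4 Proof of Theorem 6

Given $h_t$, let $i$ be the index selected at step $t$. The next transition is generated by $\pi_i$. By the Markov property, $Z^{\pi_i}(s_t)$ is the law of $\mathbf r_t+\gamma\mathbf G'$, where $\mathbf G'\sim Z^{\pi_i}(s_{t+1})$ conditionally on that transition. Since $\mathbf R_{t+1}=\mathbf R_t+\gamma^t\mathbf r_t$,

$$W_t=q_t(i)=\mathbb E[q_{t+1}(i)\mid h_t]\le\mathbb E[W_{t+1}\mid h_t].$$

No reward remains at step $T$, so $W_T=u(\mathbf R_T)$. The tower property now gives $\mathbb E[u(\mathbf R_T)\mid s_0]\ge W_0\ge q_0(j)$ for every $j$, which is the second assertion. ∎
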